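# Lattice Strategies Are Within 0.0431 Bit of Capacity for the Strong-Interference Dirty Multiple Access Channel at Every SNR

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the $K$-user Gaussian multiple access channel with $K$ independent additive Gaussian interferences, each known non-causally to one transmitter, in the limit where the interference variances tend to infinity. The inputs have average power constraints, and a shared dither is allowed. For two users, Philosof, Zamir, Erez and Khisti showed that lattice strategies with time sharing lose at most 0.167 bit relative to the single-user capacity of the weaker transmitter. We derive an outer bound that involves all the transmitters jointly. It shows that, for any number of users and any powers, the same strategies are within 0.0431 bit and within 1.04 dB of the sum capacity. For two users of equal power, it determines the minimum energy per bit to within 0.65 dB. For $K$ users of equal power, the gap is $O(1/K)$ uniformly in the SNR, so the many-user limit of the sum capacity is determined at every SNR.

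## I. Introduction

The dirty multiple access channel (MAC) with $K$ users is

$$Y=\sum_{i=1}^K X_i+\sum_{i=1}^K S_i+Z. \tag{1}$$

Here $Z$ is Gaussian noise of unit variance, user $i$ has power $P_i$, and the interference $S_i$ is known non-causally to user $i$ alone. The case $K=1$ is Costa's dirty-paper channel [2], and the case $K=2$ is the *doubly dirty MAC*. We consider *strong interferences*, meaning independent Gaussian interferences whose variances tend to infinity.

Philosof, Zamir, Erez and Khisti [1] proved that the sum capacity in this limit satisfies

$$C\le \tfrac12\ln\big(1+\min_i P_i\big). \tag{2}$$

For two users, their lattice strategies attain (2) when $\sqrt{P_1P_2}-\min\{P_1,P_2\}\ge1$, and otherwise come within 0.167 bit of it. For $K$ users of equal power $P$, they achieve the concave envelope of $[\frac12\ln(\frac1K+P)]^+$. The distance from this rate to (2) grows with $K$, and is bounded in [1] by half a bit. The uncertainty is largest at low and moderate SNR.

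Related work has treated the loss of single-letter random binning [3], constant-gap results for finite interference powers [4], compute-and-forward inner bounds [5], and multiple antennas at high SNR [6]. To our knowledge, no published result reduces the uniform gap of 0.167 bit.

The closest converse is that of Yang, Liang, Shamai and Poor [7]. They applied the transport method of Polyanskiy and Wu [8] to the MAC with a single dirty user. Such bounds carry over to the doubly dirty MAC when one interference is revealed to the receiver, but they cannot fall below the rates achievable with a single interference. At $P_1=P_2=1$, for example, the latter channel supports about 0.424 bit [1, Lemma 4]. Our outer bound there is about 0.374 bit, against an achievable rate of 0.335 bit.

We prove the following results for strong interferences.

- For all $K$ and all powers, lattice strategies with time sharing lose less than 0.0431 bit in sum rate, and less than 1.04 dB in power (Theorem 2).
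- For two users of equal power, their minimum energy per bit is within 0.65 dB of the optimum (Corollary 2).
- For $K$ users of equal power $P$, the sum capacity converges as $K\to\infty$ to $P/(2e)$ nats if $P\le e$, and to $\frac12\ln P$ nats if $P\ge e$ (Corollary 3).

We do not determine the exact capacity for a fixed number $K\ge2$ of users with nearly equal powers.

The idea of the converse is as follows. Given the messages, removing any one input from the channel output makes its entropy nearly maximal. The bound (2) measures the cost of removing one fixed input. We instead remove a *randomly chosen* input. Part of the resulting displacement is then unpredictable from the interferences, and an entropy inequality (Lemma 1) charges this part a strictly lower price.

The proof of Lemma 1 rests on the improved logarithmic Sobolev inequality of Fathi, Indrei and Ledoux [9]. Integrating a logarithmic Sobolev inequality along a path of exponents is due to Gross [10], and was applied to transport inequalities in [11]. The cost in Lemma 1 is a weak transport cost in the sense of [12], and we regularize it by entropy as in the Schrödinger problem [13]. Comparisons between adding an arbitrary independent vector and adding a Gaussian one appear in the work of Zamir and Erez [14].

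Section II defines the model. Section III contains the outer bound, and Section IV recalls the lattice inner bound. The two are compared in Section V. Section VI treats many users and common messages, and Section VII is a summary. Lemma 1 is proved in the appendices.

## II. Problem Formulation

Logarithms are natural, and rates are in nats unless stated otherwise. Normalizing the noise variance to one loses no generality, so $P_i>0$ is the SNR of user $i$. We write $\mathbf P=(P_1,\dots,P_K)$ and $[x]^+=\max\{x,0\}$.

Over a block of length $n$, the interferences are $\mathbf S_i\sim\mathcal N(0,Q_iI_n)$ and the noise is $\mathbf Z\sim\mathcal N(0,I_n)$. User $i$ has a uniform message $W_i$ of rate $R_i$. All terminals may share a random variable $\Theta$, which supplies the dithers. The messages, the interferences, the noise and $\Theta$ are mutually independent. The inputs satisfy

$$\mathbf X_i=f_i(W_i,\mathbf S_i,\Theta),\qquad E\|\mathbf X_i\|^2\le nP_i .$$

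The decoder observes $(\mathbf Y,\Theta)$, and its average error probability must vanish as $n\to\infty$.

Let $C(\mathbf P;\mathbf Q)$ be the supremum of the achievable values of $\sum_iR_i$. The strong-interference sum capacity is

$$C(\mathbf P)=\limsup_{\min_iQ_i\to\infty}C(\mathbf P;\mathbf Q).$$

Our inner and outer regions are both simplices, of the form $\sum_iR_i\le\text{const}$. A bound on the sum-rate gap therefore describes the whole region.

An outer bound for this model also holds under per-codeword power constraints or without shared randomness. It also holds for codes that must work for arbitrary interference sequences.

## III. Outer Bounds for the Gaussian Dirty MAC

For $\ell\ge1$, define

$$L=\ell e^{1/\ell},\qquad s=L-\ell=\sum_{k\ge1}\frac{\ell^{1-k}}{k!}. \tag{3}$$

As $\ell$ increases from $1$ to $\infty$, $L$ increases from $e$ to $\infty$, and $s$ decreases from $e-1$ to $1$.

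### A. An Entropy Inequality

**Lemma 1.** *Let $\mathbf U$ and $\mathbf A$ be jointly distributed random vectors, and let $\mathbf T$ be a function of $\mathbf U$. Suppose that $\mathbf A$ and $\mathbf T$ take values in $\mathbb R^n$ and have finite second moments. Let $\mathbf Z\sim\mathcal N(0,I_n)$ be independent of $\mathbf T$. Then, for every $\ell\ge1$,*

$$2h(\mathbf A)-2h(\mathbf T+\mathbf Z)\le n(\ln L-1)+\frac{E\|E[\mathbf A|\mathbf U]-\mathbf T\|^2}{\ell}+\frac{E\|\mathbf A-E[\mathbf A|\mathbf U]\|^2}{L}. \tag{4}$$

*Proof:* See Appendix I. □

For comparison, the argument behind (2) bounds the left side of (4) by $n\ln(1+E\|\mathbf A-\mathbf T\|^2/n)$. The tangent lines to that bound are $n(\ln L-1)+E\|\mathbf A-\mathbf T\|^2/\ell$. Lemma 1 thus reduces the coefficient of the conditional variance by the factor $e^{-1/\ell}$. No further reduction is possible, since (4) is an equality when $\mathbf U$ is constant, $\mathbf T=0$ and $\mathbf A\sim\mathcal N(0,LI_n)$.

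### B. The Outer Bound

**Theorem 1 (dirty MAC outer bound).** *For every $\ell\ge1$ and every probability vector $(\pi_1,\dots,\pi_K)$, the strong-interference sum capacity satisfies*

$$C(\mathbf P)\le\frac12\left(\ln L-1+\sum_{i=1}^K\frac{\pi_iP_i}{L-s\pi_i}\right). \tag{5}$$

*For finite positive variances, $C(\mathbf P;\mathbf Q)$ is at most the right side of (5) plus*

$$\delta=\frac12\ln\frac{\big(\sqrt Q+\sum_i\sqrt{P_i}\big)^2+1}{Q}+e\sqrt{\frac{P_\Sigma}{Q}}+\frac{e^2P_\Sigma}{2Q_{\min}},$$

*where $Q=\sum_iQ_i$, $Q_{\min}=\min_iQ_i$ and $P_\Sigma=\sum_iP_i$.*

*Proof:* Since $\delta\to0$ as $Q_{\min}\to\infty$, it suffices to prove the second statement. Let $\Omega=(W_1,\dots,W_K,\Theta)$. Fano's inequality and the Gaussian bound on $h(\mathbf Y)$ give

$$n\sum_iR_i\le\frac n2\ln\Big(2\pi e\Big[\Big(\sqrt Q+\sum_i\sqrt{P_i}\Big)^2+1\Big]\Big)-h(\mathbf Y|\Omega)+o(n). \tag{6}$$

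Fix a value $\omega$ of $\Omega$ for which the inputs have finite second moments. Almost every value has this property. Until the last step, all distributions are conditioned on $\Omega=\omega$. Put

$$\tilde{\mathbf X}_j=\mathbf X_j-E\mathbf X_j,\qquad p_j=\tfrac1nE\|\tilde{\mathbf X}_j\|^2,\qquad p=\sum_jp_j .$$

Each $\tilde{\mathbf X}_j$ is a function of $\mathbf S_j$, so these centered vectors are independent. Let

$$\mathbf U=(\mathbf S_1,\dots,\mathbf S_K),\qquad \mathbf S=\sum_j\mathbf S_j,\qquad \mathbf T=\mathbf S+\sum_j\tilde{\mathbf X}_j .$$

Then $h(\mathbf Y|\Omega=\omega)=h(\mathbf T+\mathbf Z)$. Next define

$$g_j=\frac{L}{L-s\pi_j},\qquad \mathbf B_i=\sum_{j\ne i}g_j\tilde{\mathbf X}_j,\qquad \mathbf A_i=\mathbf S+\mathbf B_i .$$

Since $g_j\le L/\ell\le e$, we have $E\|\mathbf B_i\|^2\le e^2np$.

Given $(\mathbf S_j)_{j\ne i}$, the vectors $\mathbf A_i$ and $\mathbf S$ are Gaussian with covariance $Q_iI_n$, and their means differ by $\mathbf B_i$. Convexity of relative entropy gives $D(\mathbf A_i\|\mathbf S)\le e^2np/(2Q_i)$. The Cauchy–Schwarz inequality gives $E\|\mathbf A_i\|^2\ge nQ-2en\sqrt{Qp}$. Hence

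$$\begin{aligned}h(\mathbf A_i)&=\frac n2\ln(2\pi Q)+\frac{E\|\mathbf A_i\|^2}{2Q}-D(\mathbf A_i\|\mathbf S)\\&\ge\frac n2\ln(2\pi eQ)-en\sqrt{\frac pQ}-\frac{e^2np}{2Q_{\min}}.\end{aligned} \tag{7}$$

Draw an index $I$ with $\Pr(I=i)=\pi_i$, independently of everything else, and set $\mathbf A=\mathbf A_I$. Since $h(\mathbf A)\ge h(\mathbf A|I)$, the lower bound (7) holds for $h(\mathbf A)$ too. Moreover,

$$E[\mathbf A|\mathbf U]-\mathbf T=-\sum_j\frac{\ell\pi_j}{L-s\pi_j}\tilde{\mathbf X}_j,\qquad \mathbf A-E[\mathbf A|\mathbf U]=\sum_jg_j\big(\pi_j-1_{\{I=j\}}\big)\tilde{\mathbf X}_j .$$

In both expected squared norms, the cross terms vanish by independence. The last two terms of (4) therefore add up to

$$n\sum_j\frac{\ell\pi_j^2+L\pi_j(1-\pi_j)}{(L-s\pi_j)^2}\,p_j=n\sum_j\frac{\pi_jp_j}{L-s\pi_j}.$$

Lemma 1 now yields

$$\frac1nh(\mathbf Y|\Omega=\omega)\ge\frac12\ln(2\pi eQ)-e\sqrt{\frac pQ}-\frac{e^2p}{2Q_{\min}}-\frac12\Big(\ln L-1+\sum_j\frac{\pi_jp_j}{L-s\pi_j}\Big).$$

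Average over $\omega$, using $Ep_j\le P_j$ and $E\sqrt p\le\sqrt{P_\Sigma}$, and substitute in (6). □

The choice $\pi_i=1$, $\ell=1+P_i$ in (5) gives $\frac12\ln(1+P_i)$, so Theorem 1 contains (2). Equal weights give the following bound.

**Corollary 1 (doubly dirty MAC outer bound).** *For two users of equal power $P$ and strong interferences,*

$$C(P,P)\le\inf_{\ell\ge1}\left\{\frac12\Big(\ln\ell-1+\frac1\ell\Big)+\frac{P}{\ell(1+e^{1/\ell})}\right\}\le\frac{P}{e+1}. \tag{8}$$

## IV. Lattice Based Transmission

The inner bound uses the scheme of [1], which builds on [15]. We record it for $K$ users with unequal powers. For $\mathbf P\in[0,\infty)^K$, let

$$R_0(\mathbf P)=\sup_{y>0}\left[\frac12\ln\frac{y^2}{1+\sum_i\big([y-\sqrt{P_i}]^+\big)^2}\right]^+. \tag{9}$$

Let $R_{\rm lat}$ be the upper concave envelope of $R_0$ on $[0,\infty)^K$. It is finite, because $R_0\le\frac12\ln(1+P_1)$ by the Cauchy–Schwarz inequality.

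For $K=2$, (9) gives the rates in [1, Theorems 3 and 4] before time sharing. For equal powers it equals $[\frac12\ln(\frac1K+P)]^+$.

**Lemma 2 (lattice inner bound).** *For any interferences, every rate tuple with $\sum_iR_i<R_{\rm lat}(\mathbf P)$ is achievable.*

*Proof:* Let $\Lambda$ be a lattice with second moment $y^2$ per dimension and normalized second moment $G(\Lambda)$. Let the dithers $\mathbf D_i$ be independent and uniform on its Voronoi cell. User $i$ has an information vector $\mathbf V_i$ and sends $\mathbf X_i=\alpha_i\mathbf E_i$, where

$$\mathbf E_i=[\mathbf V_i-\mathbf S_i+\mathbf D_i]\bmod\Lambda,\qquad \alpha_i=\min\{1,\sqrt{P_i}/y\}.$$

The $\mathbf E_i$ are uniform on the cell. They are independent of each other, of the information vectors and of the interferences. In particular, the power constraints hold. The receiver forms

$$\Big[\mathbf Y-\sum_i\mathbf D_i\Big]\bmod\Lambda=\Big[\sum_i\mathbf V_i-\sum_i(1-\alpha_i)\mathbf E_i+\mathbf Z\Big]\bmod\Lambda .$$

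Before the modulo operation, the noise in this channel has power $\sigma^2=1+\sum_i([y-\sqrt{P_i}]^+)^2$.

Let one user choose $\mathbf V_i$ uniformly on the cell while the others set $\mathbf V_j=0$. The mutual information per dimension is then at least $\frac12\ln(y^2/\sigma^2)-\frac12\ln(2\pi eG(\Lambda))$. There are lattices with $G(\Lambda)\to1/(2\pi e)$ as the dimension grows [16]. Thus any one user can approach $R_0(\mathbf P)$. Time sharing among users and among power vectors completes the proof. □

## V. The Gap between the Inner Bound and the Outer Bound

### A. Uniform Bounds

**Theorem 2.** *For strong interferences, any number of users and any positive powers,*

$$R_{\rm lat}(\mathbf P)\le C(\mathbf P)\le\min\big\{R_{\rm lat}(\mathbf P)+\Delta^*,\;R_{\rm lat}(\rho^*\mathbf P)\big\}, \tag{10}$$

*where*

$$\Delta^*=\tfrac12(\ln2-1-\ln\ln2)\text{ nat}<0.0431\text{ bit},\qquad \rho^*=\frac1{(e-1)(1-\ln(e-1))}<1.269 .$$

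*The power factor $\rho^*$ is less than 1.04 dB.*

*Proof:* The lower bound is Lemma 2. For the upper bounds, let $\phi(t)=\ln t-1+1/t$. This function increases on $[1,\infty)$, and $\phi(\ell)=\ln L-1$.

Fix $\rho\ge1$. Let $\boldsymbol\lambda$ be a supergradient at $\mathbf P$ of the concave function $\mathbf P'\mapsto2R_{\rm lat}(\rho\mathbf P')$, and put $\Gamma=2R_{\rm lat}(\rho\mathbf P)-\boldsymbol\lambda\cdot\mathbf P$. Then

$$\Gamma+\boldsymbol\lambda\cdot\mathbf P'\ge2R_0(\rho\mathbf P')\qquad\text{for all }\mathbf P'\in[0,\infty)^K. \tag{11}$$

Since $R_0$ is nonnegative and unbounded, we have $\Gamma\ge0$, $\lambda_i\ge0$ and $\boldsymbol\lambda\ne0$. Define

$$\pi_i(\ell)=\frac{L\lambda_i}{1+s\lambda_i},\qquad\text{so that}\qquad\frac{\pi_i(\ell)}{L-s\pi_i(\ell)}=\lambda_i .$$

The sum $\Sigma(\ell)=\sum_i\pi_i(\ell)$ is continuous and tends to infinity with $\ell$. There are two cases.

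**a)** Suppose that $\Sigma(1)\ge1$. Apply (5) with $\ell=1$ and weights $\pi_i(1)/\Sigma(1)$. The map $t\mapsto t/(L-st)$ increases on $[0,L/s)$, so

$$2C(\mathbf P)\le\boldsymbol\lambda\cdot\mathbf P\le2R_{\rm lat}(\rho\mathbf P).$$

**b)** Suppose that $\Sigma(1)<1$. Choose $\ell>1$ with $\Sigma(\ell)=1$, and write $\pi_i=\pi_i(\ell)$. By (5),

$$2C(\mathbf P)-2R_{\rm lat}(\rho\mathbf P)\le\phi(\ell)-\Gamma .$$

To bound $\Gamma$, take $P_i'=(L-s\pi_i)^2/L$ in (11) and $y^2=\rho L$ in (9). With $z=(s/L)\sum_i\pi_i^2$, we have

$$\boldsymbol\lambda\cdot\mathbf P'=1-z,\qquad\sum_i\Big(y-\sqrt{\rho P_i'}\Big)^2=\rho sz .$$

Thus $\Gamma\ge\ln\frac{\rho L}{1+\rho sz}-1+z$. Using $\ln t\le t-1$,

$$\phi(\ell)-\Gamma\le\ln s+\ln\Big(z+\frac1{\rho s}\Big)-z\le\ln s-1+\frac1{\rho s}.$$

Together with $\Gamma\ge0$, this gives

$$2C(\mathbf P)-2R_{\rm lat}(\rho\mathbf P)\le\min\Big\{\phi(\ell),\ \ln s-1+\frac1{\rho s}\Big\}. \tag{12}$$

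For $\rho=1$, the right side of (12) is $\phi(\min\{\ell,s\})$. Now $s$ decreases in $\ell$, and $s=\ell$ at $\ell=1/\ln2$. The right side is therefore at most $\phi(1/\ln2)=2\Delta^*$.

For $\rho=\rho^*$, note that $s(1-\ln s)$ decreases on $[1,e-1]$, so $\rho^*s(1-\ln s)\ge1$. The right side of (12) is then at most zero. □

Table I compares the bounds for two users of equal power.

*Table I: Sum-rate bounds in bits for $P_1=P_2=P$, rounded to three decimals.*

| $P$ | Lattice rate [1] | Outer bound (8) | $\ell$ used | Outer bound (2) |
|---|---|---|---|---|
| 0.25 | 0.084 | 0.096 | 1.04 | 0.161 |
| 1 | 0.335 | 0.374 | 1.3 | 0.500 |
| 2 | 0.661 | 0.684 | 2 | 0.792 |
| 4 | 1.085 | 1.091 | 4 | 1.161 |

### B. Minimum Energy

Define $\mathcal E_K=\inf_{P>0}P/C(P,\dots,P)$. This is the least energy that each of $K$ equal-power users spends per nat of sum rate.

**Corollary 2.** *For strong interferences and equal powers,*

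$$2\Big(e-\frac{e-1}K\Big)\le\mathcal E_K\le2\Big(e-\frac1K\Big).$$

*For two users, $e+1\le\mathcal E_2\le4.312$, and these two numbers differ by less than 0.65 dB.*

*Proof:* The lower bound is (5) with $\ell=1$ and $\pi_i=1/K$. For the upper bound, evaluate the achievable rate $\frac12\ln(\frac1K+P)$ at $P=e-1/K$. For $K=2$, evaluate it at $P=1.655$. □

The bound (2) gives only $\mathcal E_K\ge2$, which leaves about 3.3 dB for two users. (The arXiv version of [1] quotes 2.3 dB, based on a low-SNR slope of 0.425 bit per unit SNR. The slope $C^*$ defined in its Appendix III evaluates to 0.335.)

## VI. Extensions

### A. Many Users

Define

$$C_\infty(P)=\begin{cases}P/(2e),&0\le P\le e,\\ \frac12\ln P,&P\ge e.\end{cases}$$

**Corollary 3 (many-user capacity).** *Let $1\le m\le K$, and let $\bar P_m$ be the average of the $m$ smallest powers. For strong interferences,*

$$C_\infty\big(\min_iP_i\big)\le C(\mathbf P)\le C_\infty\Big(\bar P_m+\frac{e-1}m\Big). \tag{13}$$

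*In particular, for $K$ users of equal power and every $P>0$,*

$$0\le C(P,\dots,P)-C_\infty(P)\le\frac{e-1}{2eK}.$$

*Proof:* Let $P=\min_iP_i$. The choice $y^2=P$ in (9) gives $R_0\ge\frac12\ln P$. If $P<e$, all users can instead transmit with power $e$ for a fraction $P/e$ of the time. This proves the lower bound.

For the upper bound, put weight $1/m$ on each of the $m$ weakest users in (5), and let $d=(e-1)/m$. Since $s\le e-1$,

$$2C(\mathbf P)\le\ln L-1+\frac{\bar P_m}{L-d}\qquad\text{for every }L\ge e .$$

If $\bar P_m+d\ge e$, take $L=\bar P_m+d$. Otherwise take $L=e$, and note that then $\bar P_m/(e-d)\le(\bar P_m+d)/e$. This proves (13). The last statement follows because the slope of $C_\infty$ is at most $1/(2e)$. □

So with many equal-power users, lattice strategies are asymptotically optimal at every SNR. Below $P=e$, they attain the limit by transmitting in bursts of SNR $e$. The minimum energy tends to $e$ times the value allowed by (2).

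### B. Common Messages

The proof of Theorem 1 uses only that $\mathbf X_i$ is a function of $\mathbf S_i$ once $\Omega$ is fixed. Theorems 1 and 2 and their corollaries therefore remain valid when every encoder knows all the messages, provided that each still knows only its own interference.

## VII. Summary

For the Gaussian dirty MAC with strong independent interferences, we derived an outer bound that places lattice strategies within 0.0431 bit and 1.04 dB of the sum capacity, for all powers and all numbers of users. Most of the previous worst-case gap of 0.167 bit was therefore due to the converse.

With equal powers, the bounds meet at every SNR as the number of users grows. For a fixed number $K\ge2$ of users with nearly equal powers, our bounds do not decide whether $C=R_{\rm lat}$.

## Appendix I

## Proof of Lemma 1

We may assume that $h(\mathbf A)>-\infty$. We may also assume that $\ell>1$, since the case $\ell=1$ follows by continuity. We construct a quantity that is monotone along a path of parameters, and obtain (4) by comparing the two ends of the path.

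### A. Reduction to Finitely Many Values

Suppose that (4) holds whenever $\mathbf U$ takes finitely many values. For general $\mathbf U$, choose increasing finite $\sigma$-fields $\mathcal F_j$ that generate $\sigma(\mathbf U)$. Apply (4) to the index of the atom of $\mathcal F_j$, with $\mathbf T_j=E[\mathbf T|\mathcal F_j]$ in place of $\mathbf T$.

By martingale convergence, $\mathbf T_j\to\mathbf T$ and $E[\mathbf A|\mathcal F_j]\to E[\mathbf A|\mathbf U]$ in $L^2$. The right side of (4) therefore converges. The second moments of $\mathbf T_j+\mathbf Z$ converge, and relative entropy with respect to a Gaussian is lower semicontinuous. Hence $\limsup_jh(\mathbf T_j+\mathbf Z)\le h(\mathbf T+\mathbf Z)$, and (4) passes to the limit.

From now on, $U$ takes the values $k=1,\dots,m$ with probabilities $p_k>0$, and $\mathbf T=t_U$.

### B. A Variational Problem

Consider tuples $q=(q_1,\dots,q_m)$ of densities on $\mathbb R^n$ with finite second moments and finite entropies. Let $\mu_k$ be the mean of $q_k$, and put

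$$\nu=\sum_kp_kq_k,\qquad \mathsf H=\sum_kp_kh(q_k),$$

$$\mathsf V=\sum_kp_k\int\|y-\mu_k\|^2q_k(y)\,dy,\qquad \mathsf M=\sum_kp_k\|\mu_k-t_k\|^2 .$$

The conditional densities of $\mathbf A$ given $U$ form such a tuple, because $h(\mathbf A|U)\ge h(\mathbf A)-\ln m$.

For $\epsilon>0$ and $0<a<b$, define

$$\Phi(q)=2h(\nu)+2\epsilon\mathsf H-a\mathsf V-b\mathsf M,\qquad \beta=\frac\epsilon{1+\epsilon},\qquad v=\frac{1+\epsilon}a .$$

For $0<r<1$, let

$$c(r)=\frac{1-r+r\ln r}{(1-r)^2}\in(0,1).$$

The Rényi entropy of order $\beta$ of a density $F$ is $h_\beta=\frac1{1-\beta}\ln\int F^\beta$.

**Lemma 3.** *For $\epsilon>0$ and $0<a<b$, every tuple $q$ satisfies*

$$\Phi(q)\le2h_\beta\big(\mathbf T+\sqrt{\beta v}\,\mathbf Z\big)+n\epsilon\ln(2\pi\beta v). \tag{14}$$

*Moreover, $\Phi$ has a maximizer which satisfies, for every $r\in(0,1)$,*

$$2\mathsf H-n\ln(2\pi ev)\ge\Big(\frac{1-c}w+\chi a^2\Big)(\mathsf V-nv)+\chi b^2\mathsf M, \tag{15}$$

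*where $c=c(r)$, $w=rv$ and $\chi=cw/(\epsilon(1+\epsilon))$.*

*Proof:* See Appendix II. □

### C. A Path of Parameters

Put

$$x=1/\ell,\qquad\kappa=x(1-x),\qquad\gamma=-x-\ln(1-x)>0 .$$

The function $\psi(r)=-\ln r/(1-r)$ maps $(0,1)$ onto $(1,\infty)$, and $\psi'(r)=-c(r)/r<0$. For $\eta\in(x,1)$, define $r=r(\eta)$ by

$$\psi(r)=\frac{-\ln(1-\eta)-\gamma}{\eta}.$$

The right side exceeds $1$ because $-\eta-\ln(1-\eta)>\gamma$. It is also less than $\psi(1-\eta)$. So $r$ is well defined and smooth, and $1-\eta<r<1$. Set

$$\epsilon=\frac\eta{1-r}-1>0,\qquad w=\frac{\eta(1-\eta)}\kappa,\qquad a=\frac{r(1+\epsilon)}w,\qquad b=\frac\kappa{\eta-x}.$$

Then $w=rv$, as in Lemma 3, and

$$(1+\epsilon)(1-r)=\eta,\qquad(1+\epsilon)\ln r=\ln(1-\eta)+\gamma. \tag{16}$$

Writing a dot for $d/d\eta$, we claim that

$$\dot\epsilon<0,\qquad\dot a=\Big(\frac{1-c}w+\chi a^2\Big)\dot\epsilon,\qquad\dot b=\chi b^2\dot\epsilon. \tag{17}$$

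Differentiate both equations in (16), multiply the second by $r$, and add. The terms in $\dot r$ cancel, leaving

$$c(1-r)^2\dot\epsilon=1-\frac r{1-\eta}=-\frac{\epsilon(1-r)}{1-\eta}.$$

Thus $c\dot\epsilon=-\epsilon(1+\epsilon)/(\kappa w)$, that is, $\chi\dot\epsilon=-1/\kappa$. Since $\dot b=-b^2/\kappa$, the first and third claims follow.

For the second claim, note that $aw=1+\epsilon-\eta$. This implies

$$\epsilon(1+\epsilon)=(aw)^2-aw(1-2\eta)-\eta(1-\eta).$$

Differentiating $aw=1+\epsilon-\eta$ now gives

$$w\dot a=\dot\epsilon-1-\frac{a(1-2\eta)}\kappa=\dot\epsilon+\frac{\epsilon(1+\epsilon)-(aw)^2}{\kappa w}=\big(1-c+\chi a^2w\big)\dot\epsilon ,$$

which proves (17).

The two ends of the path behave as follows.

**a)** As $\eta\downarrow x$, we have $r\to1$ and $w\to1$. Hence $v\to1$ and $\epsilon,a,b\to\infty$.

**b)** As $\eta\uparrow1$, we have $r\to0$. Since $0<\epsilon<r/(1-r)$, both $\epsilon$ and $\epsilon\ln r$ tend to zero. By (16), $r/(1-\eta)\to e^\gamma$. Hence

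$$a\to\kappa e^\gamma=xe^{-x}=1/L,\qquad v\to L,\qquad b\to1/\ell .$$

Finally, (17) gives

$$\frac d{d\eta}\Big(\frac1a-\frac1b\Big)=-\frac{(1-c)\dot\epsilon}{wa^2}>0 .$$

The difference $1/a-1/b$ tends to zero as $\eta\downarrow x$. So $a<b$ along the whole path, and Lemma 3 applies at every point of it.

### D. Monotonicity

Along the path, define

$$G_q(\eta)=\Phi(q)-n(1+\epsilon)\ln(2\pi v),\qquad G(\eta)=\max_qG_q(\eta).$$

For fixed $q$, $\Phi(q)$ is affine in $(\epsilon,a,b)$. Its maximum is therefore a finite convex function on the open convex set $\{\epsilon>0,\ 0<a<b\}$. It follows that $G$ is locally Lipschitz.

Let $G$ be differentiable at $\eta$, and let $q$ be the maximizer given by Lemma 3 at that point. The function $G-G_q$ is nonnegative and vanishes at $\eta$, so

$$\dot G=\dot G_q=\big(2\mathsf H-n\ln(2\pi ev)\big)\dot\epsilon-(\mathsf V-nv)\dot a-\mathsf M\dot b\le0 .$$

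The last inequality follows from (15) and (17). Hence $G$ is nonincreasing on $(x,1)$.

By (14),

$$G(\eta)\le2h_\beta\big(\mathbf T+\sqrt{\beta v}\,\mathbf Z\big)+n\epsilon\ln\beta-n\ln(2\pi v).$$

As $\eta\downarrow x$, we have $\beta\to1$, $v\to1$ and $\epsilon\ln\beta\to-1$. Rényi entropy is nonincreasing in its order. For each fixed $\beta_0\in(0,1)$, dominated convergence therefore bounds the upper limit of the Rényi entropy above by $h_{\beta_0}(\mathbf T+\mathbf Z)$. The vector $\mathbf T+\mathbf Z$ is a finite Gaussian mixture, so this tends to $h(\mathbf T+\mathbf Z)$ as $\beta_0\uparrow1$. By monotonicity of $G$,

$$G(\eta)\le2h(\mathbf T+\mathbf Z)-n\ln(2\pi e)\qquad\text{for all }\eta\in(x,1).$$

Now let $q$ consist of the conditional densities of $\mathbf A$ given $U$. Using $G_q\le G$ and letting $\eta\uparrow1$, we obtain

$$2h(\mathbf A)-\frac{\mathsf V}L-\frac{\mathsf M}\ell-n\ln(2\pi L)\le2h(\mathbf T+\mathbf Z)-n\ln(2\pi e).$$

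This is (4). □

## Appendix II

## Proof of Lemma 3

We use the following result of Fathi, Indrei and Ledoux [9, Theorem 1]. Let $g$ be a smooth positive density on $\mathbb R^n$ with mean zero, and suppose that $-\nabla^2\ln g\succeq rI_n$ for some $r\in(0,1)$. Then

$$2D\big(g\,\|\,\mathcal N(0,I_n)\big)\le c(r)\int\|\nabla\ln g(y)+y\|^2g(y)\,dy. \tag{18}$$

Their hypothesis is that $g$ is centered and satisfies the Poincaré inequality $r\operatorname{Var}_g(\varphi)\le E_g\|\nabla\varphi\|^2$. The Hessian bound implies this by the Brascamp–Lieb inequality [17].

### A. Duality

For $\alpha_k\in\mathbb R$ and $\theta_k\in\mathbb R^n$, let

$$f_k(y)=\exp\Big(\alpha_k+\theta_k\cdot(y-t_k)-\frac a{2\epsilon}\|y-t_k\|^2\Big),\qquad F=\sum_kp_kf_k,$$

$$\Psi(\alpha,\theta)=\frac1\beta\ln\int F^\beta-\sum_kp_k\alpha_k+\frac\epsilon{2(b-a)}\sum_kp_k\|\theta_k\|^2 .$$

Given a tuple $q$, let $\mathbf B$ have conditional density $q_k$ given $U=k$, and put $d_k=\mu_k-t_k$. Compare $\nu$ with the density $F^\beta/\int F^\beta$. Also compare the posterior $p_kq_k/\nu$ with the probability vector $p_kf_k/F$. Nonnegativity of the two relative entropies gives

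$$h(\nu)\le\ln\int F^\beta-\beta E\ln F(\mathbf B),\qquad \mathsf H-h(\nu)\le E\ln F(\mathbf B)-E\ln f_U(\mathbf B).$$

Multiply these by $2(1+\epsilon)$ and $2\epsilon$ respectively, and add. The terms in $E\ln F$ cancel. Since $E\|\mathbf B-t_U\|^2=\mathsf V+\mathsf M$, we get

$$\begin{aligned}\Phi(q)&\le2(1+\epsilon)\ln\int F^\beta-\sum_kp_k\Big(2\epsilon\alpha_k+2\epsilon\,\theta_k\cdot d_k+(b-a)\|d_k\|^2\Big)\\&\le2\epsilon\Psi(\alpha,\theta).\end{aligned} \tag{19}$$

Both inequalities in (19) are equalities if

$$q_k=\frac{f_kF^{\beta-1}}{\int F^\beta}\qquad\text{and}\qquad\epsilon\theta_k=-(b-a)d_k\qquad\text{for all }k. \tag{20}$$

Take $\theta_k=0$ and $\alpha_k=-\frac n2\ln(2\pi\beta v)$. Since $\epsilon/a=\beta v$, the function $F$ is then the density of $\mathbf T+\sqrt{\beta v}\,\mathbf Z$, and (19) gives (14).

### B. The Maximizer

Adding a common constant to all the $\alpha_k$ leaves $\Psi$ unchanged, so we may impose $\sum_kp_k\alpha_k=0$. From $F\ge p_kf_k$ and a Gaussian integral,

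$$\Psi(\alpha,\theta)\ge\max_k\alpha_k+\frac\epsilon{2(b-a)}\sum_kp_k\|\theta_k\|^2-\text{const}.$$

Thus $\Psi$ is coercive on this subspace and has a global minimizer.

Define $q_k$ by the first formula in (20) at that minimizer. Stationarity in $\alpha_k$ says that $\int q_k=1$. Stationarity in $\theta_k$ is the second formula in (20).

The function $\Xi(y)=\ln F(y)+\frac a{2\epsilon}\|y\|^2$ is the logarithm of a finite sum of exponentials of affine functions. It is therefore smooth and convex, with bounded gradient. Consequently

$$-\nabla^2\ln q_k=\frac{a\beta}\epsilon I_n+(1-\beta)\nabla^2\Xi\succeq\frac1vI_n. \tag{21}$$

Each $q_k$ has Gaussian tails, and $\nabla\ln q_k$ grows at most linearly. So $q$ is an admissible tuple, and the integrations by parts below are valid. By (19) and (20), $q$ maximizes $\Phi$.

### C. The Entropy of the Maximizer

For this $q$, let

$$\xi=\nabla\ln q_U(\mathbf B),\qquad \mathsf J=E\|\xi\|^2,\qquad \zeta=-\epsilon\nabla\ln f_U(\mathbf B).$$

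By (20), $\zeta=a(\mathbf B-\mu_U)+b\,d_U$. Hence $E\|\zeta\|^2=a^2\mathsf V+b^2\mathsf M$, and integration by parts gives $E[\xi\cdot\zeta]=-an$.

Equation (20) also gives $\nu=F^\beta/\int F^\beta$. It follows that

$$E[\xi|\mathbf B]=\nabla\ln\nu(\mathbf B)=-(\epsilon\xi+\zeta).$$

This conditional expectation is orthogonal to $\xi-E[\xi|\mathbf B]=(1+\epsilon)\xi+\zeta$. Expanding the inner product,

$$\epsilon(1+\epsilon)\mathsf J=(1+2\epsilon)an-a^2\mathsf V-b^2\mathsf M. \tag{22}$$

By (21), the conditional density of $(\mathbf B-\mu_k)/\sqrt w$ given $U=k$ satisfies the hypothesis of (18) with $r=w/v$. Averaging (18) over $k$ gives

$$\frac{\mathsf V}w+n\ln(2\pi w)-2\mathsf H\le c\Big(w\mathsf J-2n+\frac{\mathsf V}w\Big).$$

Substitute (22) for $\mathsf J$, and use $av=1+\epsilon$ and $\chi a\epsilon=cr$. The result is

$$\begin{aligned}2\mathsf H-n\ln(2\pi ev)\ge{}&\Big(\frac{1-c}w+\chi a^2\Big)(\mathsf V-nv)+\chi b^2\mathsf M\\&+n\Big(\ln r-1+2c-cr+\frac{1-c}r\Big).\end{aligned}$$

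The last bracket equals $\big(1-r+r\ln r-c(1-r)^2\big)/r$, which is zero by the definition of $c$. This proves (15). □
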